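\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\astar}{a^\star}
\newcommand{\Rs}{R^\star}

\title{Asymptotic optimality at a vanishing cost in minimax regret\\ for stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a bandit algorithm, kl-UCB-Audit, that matches the lower bound of Lai and Robbins and whose worst-case regret exceeds the \emph{exact} minimax regret by only $O(\log^3(T)/\sqrt T)$. The multiplicative constant of earlier simultaneous guarantees is thus replaced by an additive term that tends to zero. The result holds for any fixed number of arms, in exponential families and in the model of all distributions on $[0,1]$. For two arms from an exponential family, we prove that the exponent is the best possible: uniform asymptotic optimality forces an excess of $T^{-1/2-o(1)}$, and so rules out exact minimaxity.
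\end{abstract}

\section{Introduction}

A strategy for the $K$-armed stochastic bandit with horizon $T$ can be judged on one problem at a time, or on all problems at once. In the first case, the benchmark is the logarithmic lower bound of \citet{LR85} and \citet{BK96}. Strategies that match its leading constant, such as kl-UCB \citep{CGMMS13}, are called \emph{asymptotically optimal}. They exist well beyond parametric models \citep{HT10,AJK21}, and \citet{Ram26} characterizes the models that admit one.

In the second case, the benchmark is the \emph{minimax regret} $\Rs_{K,T}$, the smallest worst-case regret that a strategy can achieve. It is of order $\sqrt{KT}$ \citep{ACFS02,AB09}. Its precise value has a literature of its own, mostly for two arms \citep{Vog60,FZ70,Bat83}.

\citet{MG17} showed that one algorithm can serve both purposes. For exponential families with variances at most $V$ and means in $[\mu^-,\mu^+]$, their algorithm kl-UCB$^{++}$ is asymptotically optimal and satisfies
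\begin{equation}\label{eq:MG}
R_T\le 76\sqrt{VKT}+(\mu^+-\mu^-)K\,.
\end{equation}
Later, \citet{Lat18} added strong finite-time guarantees in the Gaussian case. \citet{GHMS22} covered all distributions on $[0,1]$, with the bound $23\sqrt{KT}+K-1$. Randomized algorithms with similar properties were given by \citet{JXSXG21,JXXA22} and, up to a factor $\sqrt{\log K}$, by \citet{QJZ25}. These results treat the two benchmarks unequally. The first is met with its exact constant, while the bounds exceed the second by an amount at least of order $\sqrt{KT}$. They leave open how much worst-case regret must really be given up for asymptotic optimality.

\paragraph{Contributions.}
We show that this price vanishes. In the setting of \citet{MG17}, the kl-UCB-Audit algorithm is asymptotically optimal and satisfies
\[
\sup_\nu R_T\le \Rs_{K,T}+O\!\left(\frac{\log^3 T}{\sqrt T}\right),
\]
where the constant depends on $K$ and on the family. Moreover, the excess over $\Rs_{K,T}$ is at most $2(\mu^+-\mu^-)$ for all $K$ and $T$. The same holds in the setting of \citet{GHMS22}. In the other direction, we prove that for two arms from an exponential family, every uniformly asymptotically optimal strategy has an excess of at least $T^{-1/2-o(1)}$.

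A natural attempt is to screen the arms for a polylogarithmic time and to run a minimax strategy on the survivors. This costs a polylogarithmic additive term. Adding up the costs of the two phases cannot give less than order $\log T$, since the exploration required by Lai and Robbins already costs that much. The regret spent on screening must therefore be \emph{won back}, and we do so with two ideas.

First, we prove that removing one arm lowers the minimax regret by order $\sqrt T$. The proof is a simulation argument that needs neither of the two minimax values. Second, when screening discards nothing, we \emph{audit} the arms: with a probability proportional to $w$, we compare them down to resolution $w$. If the largest gap is $\Delta$, the cost of screening is at most proportional to $\Delta$, and the chance that the audit removes an arm is at least proportional to $\Delta$. Because a removal is worth order $\sqrt T$, an audit rate of about $1/\sqrt T$ pays for the screening on every problem at once. Only the expected cost of the audit remains.

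Several ingredients are borrowed. The screening phase uses the index of kl-UCB. As in \citet{JXXG21}, it samples the leading arm a polylogarithmic number of times before discarding the others. The audit halves its resolution at each stage, as in \citet{AO10}, and its random depth recalls the randomized truncation of \citet{RG15}. Our changes of measure follow \citet{LR85} and \citet{GMS19}. The general question of doing well at particular parameters at a small cost in maximum risk goes back to \citet{HL52} and \citet{Bic83}.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:algo} states the algorithm and the results. Sections~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3} prove the three main theorems, and Section~\ref{sec:conc} discusses what remains open. The appendices contain three lemmas and the case of bounded rewards.

\section{Notation and Setting}\label{sec:setting}

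\paragraph{Exponential families.}
We work under the assumptions of \citet{MG17}. The arms belong to a one-parameter exponential family $(\nu_\theta)_{\theta\in\Theta}$ with densities $\exp(x\theta-b(\theta))$, where the natural parameter set $\Theta$ is open. The mean $b'(\theta)$ ranges over an open interval $I$, and $\theta(\mu)$ denotes the parameter with mean $\mu$. We write $\kl(\mu,\mu')=\KL(\nu_{\theta(\mu)},\nu_{\theta(\mu')})$, extended by continuity when $\mu$ is an endpoint of $I$. The variances satisfy $0<b''\le V$, so that $\kl(\mu,\mu')\ge(\mu-\mu')^2/(2V)$. By Chernoff's bound, the average $\hmu_n$ of $n$ independent draws with mean $\mu$ satisfies, for all $u>0$,
\begin{align}
\P\big(\hmu_n\le\mu,\ \kl(\hmu_n,\mu)\ge u\big)&\le e^{-nu}\,,\label{eq:chernoff}\\
\max\big\{\P(\hmu_n\ge\mu+u),\ \P(\hmu_n\le\mu-u)\big\}&\le e^{-nu^2/(2V)}\,.\label{eq:hoeffding}
\end{align}
We fix $\mu^-<\mu^+$ in $I$ and set $L=\mu^+-\mu^-$. The set of $k$-armed problems with all means in $[\mu^-,\mu^+]$ is denoted by $\cF_k$.

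\paragraph{Regret.}
Let $T\ge K\ge2$. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\mustar-\mu_a$, where $\mustar=\max_a\mu_a$, and $\astar$ is a fixed optimal arm. Strategies may be randomized and may depend on $T$. If $N_a(t)$ counts the pulls of arm $a$ in the first $t$ rounds, the regret and the minimax regret are
\[
R_T=\sum_a\Delta_a\,\E[N_a(T)]\qquad\text{and}\qquad \Rs_{k,T}=\inf_{\text{strategies}}\ \sup_{\nu\in\cF_k}R_T\,.
\]
We have $\Rs_{1,T}=0$. Also, $\Rs_{k,T}$ is non-decreasing in $k$, because a strategy for $k+1$ arms can be run on $k$ arms by presenting one of them twice. A central role is played by the increment
\[
G_T=\Rs_{K,T}-\Rs_{K-1,T}\,.
\]
Lemma~\ref{lem:gap} in Appendix~\ref{app:lemmas} shows that $G_T\ge c\sqrt T$ for some $c>0$ and all large $T$.

A sequence of strategies, one for each horizon, is \emph{uniformly asymptotically optimal} if, for every compact $J\subset I$ and every $\delta>0$,
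\begin{equation}\label{eq:UAO}
\limsup_{T\to\infty}\ \sup\left\{\frac{\kl(\mu_a,\mustar)\,\E[N_a(T)]}{\log T}\ :\ (\mu_1,\dots,\mu_K)\in J^K,\ \Delta_a\ge\delta\right\}\le1\,.
\end{equation}
The explicit bound of \citet[Section~5]{MG17} shows that kl-UCB$^{++}$ has this property.

We use two conventions. First, rewards are thought of as drawn in advance, in independent streams, and \emph{fresh} rewards come from streams that serve no other purpose. Second, a procedure that makes more than $T$ pulls is stopped at round $T$. Since gaps are non-negative, it is enough to bound the regret of the unstopped procedure.

\section{The kl-UCB-Audit Algorithm}\label{sec:algo}

For each $k\le K$, let $M_k$ be a $k$-armed strategy whose regret on $\cF_k$ is at most $\Rs_{k,T}+L/T$. The screening phase uses
\[
n_0=\lceil\log^2T\rceil\,,\qquad \gamma=\log(Tn_0)\,,\qquad \eta=\sqrt{2V\gamma/n_0}\,.
\]
After $n$ pulls with average reward $\hmu_{a,n}$, the index of arm $a$ is
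\begin{equation}\label{eq:index}
U_{a,n}=\sup\big\{\mu\in I:\ \kl(\hmu_{a,n},\mu)\le\gamma/n\big\}\,,\qquad U_{a,0}=+\infty\,.
\end{equation}
The audit uses resolutions $w_i$ and sample sizes $m_i$, for $i\ge1$, and a rate $\lambda$:
\[
w_i=2^{-i}L\,,\qquad m_i=\left\lceil\frac{32V\log T}{w_i^2}\right\rceil,\qquad \lambda=\frac{2K(n_0+5)}{G_T}\,.
\]
Finally, let $H_T=2K^2(n_0+5)(128V\log T+L^2)/L$. The condition $G_T\ge H_T$ implies $\lambda L\le1$, and by Lemma~\ref{lem:gap} it holds for all large $T$.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
If $G_T<H_T$, play $M_K$. Otherwise, proceed as follows.
\begin{enumerate}
\item \textbf{Screening.} An arm is \emph{full} once it has been pulled $n_0$ times. The \emph{bar} is the maximum of $\hmu_{a,n_0}-\eta$ over the full arms, or $-\infty$ if there is none. An arm is \emph{alive} if its current index is at least the bar. As long as some arms are alive and not full, pull one with the largest index among them. Let $\cA$ be the set of arms alive at the end.
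\item \textbf{Audit} (only if $|\cA|=K$). Draw an integer $D\ge0$ with $\P(D\ge i)=\lambda w_i$ for all $i\ge1$. At stage $i=1,\dots,D$, compute for each arm the average of $m_i$ fresh rewards. If two of these averages differ by more than $w_i/2$, remove from $\cA$ an arm with the smallest average and end the audit.
\item \textbf{Minimax play.} Run $M_{|\cA|}$ on the arms of $\cA$, with fresh rewards.
\end{enumerate}
\end{minipage}}\end{center}

The set $\cA$ is never empty, since the full arm with the best average is alive at the end of the screening.

\begin{theorem}[Minimax optimality up to a vanishing term]\label{th:minimax}
For all $T\ge K\ge2$ and all $\nu\in\cF_K$, the regret of kl-UCB-Audit satisfies
\begin{equation}\label{eq:main}
R_T\le\Rs_{K,T}+L\min\left\{1,\frac{H_T}{G_T}\right\}+\frac LT\,.
\end{equation}
In particular, for a constant $C$ that depends only on $K$, $\mu^\pm$ and the family,
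\[
\sup_{\nu\in\cF_K}R_T\le\Rs_{K,T}+\min\left\{2L,\ C\,\frac{\log^3T}{\sqrt T}\right\}.
\]
\end{theorem}

\begin{theorem}[Asymptotic optimality]\label{th:asymptotic}
Assume that $G_T\ge H_T$. For every problem with means in $I$, every suboptimal arm $a$ and every $\delta$ with $2\eta\le\delta\le\Delta_a/3$, kl-UCB-Audit satisfies
\begin{equation}\label{eq:asym}
\E[N_a(T)]\le\frac{\log T+\log n_0}{\kl(\mu_a+\delta,\mustar-\delta)}+\frac{2V}{\delta^2}+3K+1\,.
\end{equation}
Consequently, the algorithm is uniformly asymptotically optimal.
\end{theorem}

The next result shows that, for two arms, the excess in Theorem~\ref{th:minimax} cannot be removed and has the right exponent.

\begin{theorem}[The price of asymptotic optimality]\label{th:lower}
Let $K=2$. For every uniformly asymptotically optimal sequence of strategies, every $\varepsilon>0$ and all large enough $T$,
\[
\sup_{\nu\in\cF_2}R_T\ge\Rs_{2,T}+T^{-1/2-\varepsilon}\,.
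\]
\end{theorem}

The upper bounds extend to the model of all distributions on $[0,1]$. There, the optimal asymptotic constant is given by $\Kinf(P,x)$, the infimum of $\KL(P,Q)$ over the distributions $Q$ on $[0,1]$ with mean larger than $x$.

\begin{theorem}[Bounded rewards]\label{th:bounded}
Define $\Rs_{k,T}$ and $M_k$ with respect to all distributions on $[0,1]$, and take $V=1/4$ and $L=1$. Replace~\eqref{eq:index} by
\[
U_{a,n}=\sup\big\{x\in[0,1]:\ \Kinf(\widehat P_{a,n},x)\le\gamma'/n\big\}\,,\qquad\gamma'=\gamma+1+\log(2n_0+1)\,,
\]
where $\widehat P_{a,n}$ is the empirical distribution of the first $n$ rewards of arm $a$. Then Theorem~\ref{th:minimax} holds in this model, and every suboptimal arm $a$ with distribution $P_a$ satisfies $\limsup_T\E[N_a(T)]/\log T\le1/\Kinf(P_a,\mustar)$.
\end{theorem}

The algorithm uses the strategies $M_k$ and the number $G_T$, and we do not claim that they can be computed efficiently. Some such ingredient is unavoidable, since any strategy satisfying Theorem~\ref{th:minimax} is itself minimax up to $o(1)$.

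Inequality~\eqref{eq:asym} requires $\delta$ to be at least of order $(\log T)^{-1/2}$, whereas the corresponding bound for kl-UCB$^{++}$ allows $\delta$ of order $\sqrt{K/T}$. However, the proofs of~\eqref{eq:main} and~\eqref{eq:asym} are valid for any $n_0\ge1$. With $n_0=\lceil\sqrt T/\log^2T\rceil$, the excess in~\eqref{eq:main} still vanishes and $\delta$ may be as small as $T^{-1/4+o(1)}$.

\section{Proof of Theorem~\ref{th:minimax}}\label{sec:p1}

If $G_T<H_T$, then~\eqref{eq:main} holds by the definition of $M_K$. We therefore assume that $G_T\ge H_T$. We also assume that $\Delta=\max_a\Delta_a$ is positive, since the regret is otherwise zero. Let $i^\star$ be the first $i\ge1$ such that $w_i<\Delta$. As $\Delta\le L$, we have
\begin{equation}\label{eq:istar}
\Delta/2\le w_{i^\star}<\Delta\,.
\end{equation}

\paragraph{Decomposition of the regret.}
We draw $D$ and the rewards of all audit stages in advance, whether or not they are used. Consider the events
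\begin{align*}
\cE_1&=\big\{U_{\astar,n}\ge\mustar\text{ for all }n\le n_0\big\}\cap\big\{|\hmu_{a,n_0}-\mu_a|\le\eta\text{ for all }a\big\}\,,\\
\cE_2&=\big\{\text{at each stage }i\le D,\text{ all $K$ averages are within $w_i/4$ of their means}\big\}\,.
\end{align*}
If $U_{\astar,n}<\mustar$, then $\hmu_{\astar,n}<\mustar$ and $\kl(\hmu_{\astar,n},\mustar)>\gamma/n$. Hence~\eqref{eq:chernoff} and~\eqref{eq:hoeffding} give
\begin{equation}\label{eq:bad}
\P(\cE_1^c)\le(n_0+2K)e^{-\gamma}\le\frac{3K}T\,,\qquad \P(\cE_2^c)\le\sum_{i\ge1}\lambda w_i\,\frac{2K}T\le\frac{2K}T\,.
\end{equation}
Outside $\cE=\cE_1\cap\cE_2$, we bound the cost of each of the $T$ rounds by $\Delta$. This yields
\begin{equation}\label{eq:decomp}
R_T\le5K\Delta+A_1+A_2+A_3\,,
\end{equation}
where $A_j$ is the expectation of $\ind_\cE$ times the sum of the gaps of the arms pulled in phase $j$.

\paragraph{Step 1: Upper-bounding $A_1$.}
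Screening pulls each arm at most $n_0$ times, so that
\begin{equation}\label{eq:A1}
A_1\le Kn_0\Delta\,.
\end{equation}
On $\cE_1$, the bar never exceeds $\mustar$ and the index of $\astar$ never falls below $\mustar$. Thus $\astar$ is alive throughout the screening.

\paragraph{Step 2: Upper-bounding $A_2$.}
On $\cE_2$, an arm whose average at stage $i$ is more than $w_i/2$ below that of another arm has a strictly smaller mean. Hence the audit does not remove $\astar$. If the audit reaches stage $i^\star$, the averages of the best and the worst arm differ by at least $\Delta-w_{i^\star}/2>w_{i^\star}/2$, and an arm is removed. The audit therefore has at most $\min(D,i^\star)$ stages, and
\begin{equation}\label{eq:A2}
A_2\le K\Delta\sum_{i=1}^{i^\star}\lambda w_im_i\le K\Delta\lambda\sum_{i=1}^{i^\star}\left(\frac{32V\log T}{w_i}+w_i\right)\le K\lambda\big(128V\log T+L^2\big)\,.
\end{equation}
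In the last inequality we used $\sum_{i\le i^\star}1/w_i\le2/w_{i^\star}\le4/\Delta$, which follows from~\eqref{eq:istar}, together with $\sum_iw_i=L$ and $\Delta\le L$.

\paragraph{Step 3: Upper-bounding $A_3$.}
On $\cE$, the final set $\cA$ contains $\astar$. Since the last phase uses fresh rewards, its conditional regret is at most $\Rs_{|\cA|,T}+L/T$. If in addition $D\ge i^\star$, then $|\cA|\le K-1$: either the screening has discarded an arm, or the audit removes one by Step~2. By the monotonicity of $\Rs_{k,T}$ in $k$,
\[
\ind_\cE\,\Rs_{|\cA|,T}\le\Rs_{K,T}-G_T\,\ind_{\{D\ge i^\star\}}\,.
\]
This also holds outside $\cE$, because the right-hand side is non-negative. As $\P(D\ge i^\star)=\lambda w_{i^\star}\ge\lambda\Delta/2$, we obtain
\begin{equation}\label{eq:A3}
A_3\le\Rs_{K,T}+\frac LT-\frac{\lambda G_T\Delta}2=\Rs_{K,T}+\frac LT-K(n_0+5)\Delta\,.
\end{equation}

\paragraph{Conclusion of the proof.}
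When~\eqref{eq:A1}, \eqref{eq:A2} and~\eqref{eq:A3} are substituted in~\eqref{eq:decomp}, the terms proportional to $\Delta$ cancel. We are left with
\[
R_T\le\Rs_{K,T}+\frac LT+K\lambda\big(128V\log T+L^2\big)=\Rs_{K,T}+\frac LT+L\,\frac{H_T}{G_T}\,,
\]
which is~\eqref{eq:main}. The second claim follows from $H_T=O(\log^3T)$ and Lemma~\ref{lem:gap}. The finitely many horizons to which the lemma does not apply are absorbed in $C$.\qed

\section{Proof of Theorem~\ref{th:asymptotic}}\label{sec:p2}

Only the screening phase matters here. The bound on $\P(\cE_1^c)$ in~\eqref{eq:bad} holds for all means in $I$, and so does the fact that $\astar$ stays alive on $\cE_1$.

\paragraph{Decomposition of $\E[N_a(T)]$.}
Assume that $\cE_1$ holds and that the screening pulls arm $a$ after $n$ earlier pulls of this arm. If $\astar$ is not yet full, then $U_{a,n}$ is at least the index of $\astar$, hence at least $\mustar$. If $\astar$ is full, then $U_{a,n}$ is at least the bar, hence at least $\mustar-2\eta$. In both cases $U_{a,n}\ge\mustar-\delta$.

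At the end of the screening all alive arms are full, including $\astar$, so the bar is at least $\mustar-2\eta$. Since $\Delta_a\ge6\eta$, we have
\[
U_{a,n_0}\le\hmu_{a,n_0}+\eta\le\mu_a+2\eta<\mustar-2\eta\,.
\]
Thus $a\notin\cA$, no audit takes place, and $a$ is never pulled again. It follows that
\begin{equation}\label{eq:decompN}
\E[N_a(T)]\le T\,\P(\cE_1^c)+1+\sum_{n\ge1}\P\big(U_{a,n}\ge\mustar-\delta\big)\,.
\end{equation}

\paragraph{Upper-bounding the sum.}
If $U_{a,n}\ge\mustar-\delta$ and $\hmu_{a,n}\le\mu_a+\delta$, the monotonicity of $\kl$ gives $n\,\kl(\mu_a+\delta,\mustar-\delta)\le\gamma$. By~\eqref{eq:hoeffding}, the sum in~\eqref{eq:decompN} is therefore at most
\[
\frac{\gamma}{\kl(\mu_a+\delta,\mustar-\delta)}+\sum_{n\ge1}e^{-n\delta^2/(2V)}\le\frac{\gamma}{\kl(\mu_a+\delta,\mustar-\delta)}+\frac{2V}{\delta^2}\,.
\]

\paragraph{Conclusion of the proof.}
Together with~\eqref{eq:bad}, this proves~\eqref{eq:asym}. Now take $\delta=(\log T)^{-1/3}$, which exceeds $2\eta$ for large $T$. Since $\kl$ is locally Lipschitz on $I^2$, we get $\E[N_a(T)]\le\log(T)/\kl(\mu_a,\mustar)+O(\log^{2/3}T)$, uniformly over the sets of problems that appear in~\eqref{eq:UAO}.\qed

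\section{Proof of Theorem~\ref{th:lower}}\label{sec:p3}

Let $\psi$ be a uniformly asymptotically optimal strategy. When the two arms are nearly tied, the first rewards of one of them look much too low with probability $T^{-1-o(1)}$, and $\psi$ then abandons that arm. This happens about equally often to the better arm and to the worse one. On this event $\psi$ is thus guessing blindly, which wastes order $\sqrt T$. We build a strategy $\psi'$ that detects the event and does better. Since $\psi'$ cannot beat $\Rs_{2,T}$, the strategy $\psi$ must exceed it.

Fix $\mu_0\in I$ with $\mu_0<\mu^-$, and let $d(x)=\kl(\mu_0,x)$. We write $\P_{x,y}$ for the probability when the means are $(x,y)$. The counts $N_a$ and the averages $\hmu_{2,n}$ always refer to the uninterrupted run of $\psi$ and to its reward streams. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $x,y\in[\mu^-,\mu^+]$, and $T$ is large.

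\paragraph{Construction of $\psi'$.}
Let $t_0=\lfloor\sqrt T\rfloor$, $n_1=\lceil\log(T)/(4d(\mu^+))\rceil$ and $n_2=\lceil\log^4T\rceil$. The event
\[
E_1=\big\{N_2(t_0)\ge n_1\ \text{ and }\ \hmu_{2,n_1}\le(\mu_0+\mu^-)/2\big\}
\]
is observable at round $t_0$. By~\eqref{eq:hoeffding}, there is $r\in(0,1)$ such that $\P_{x,y}(E_1)\le T^{-r}$ on $\cF_2$. We fix $\varepsilon\in(0,r/4)$ and set $p=T^{-1-3\varepsilon}$.

The strategy $\psi'$ follows $\psi$ for $t_0$ rounds, and keeps following it if $E_1$ fails. If $E_1$ holds, it does the following.
\begin{enumerate}
\item It draws $n_2$ fresh rewards of arm 2, which are never shown to $\psi$. Let $z$ be the projection of their average on $[\mu^-,\mu^+]$, and let $n=\lceil(1+2\varepsilon)\log(T)/d(z)\rceil$. Note that $n_1\le n\le n_2$.
\item It pulls arm 2 until the first $n$ rewards of this arm in the stream of $\psi$ are known. Those that $\psi$ has not yet seen are stored, to be handed over when $\psi$ asks for them.
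\item With probability $p\,e^{\Lambda(z)}\ind_{E_2}$, it \emph{switches} to the explore-then-commit strategy of Lemma~\ref{lem:etc}, run with fresh rewards. Otherwise it resumes $\psi$.
\end{enumerate}
Here $E_2=\big\{|\hmu_{2,n}-\mu_0|\le(\log T)^{-1/3}\big\}$, and
\[
\Lambda(u)=n\Big(d(u)+\big(\theta(\mu_0)-\theta(u)\big)(\hmu_{2,n}-\mu_0)\Big)
\]
is the log-likelihood ratio of the mean $\mu_0$ against the mean $u$ for these $n$ rewards. On $E_2$ we have $\Lambda(z)\le(1+3\varepsilon)\log T$, so the switching probability is indeed at most $1$. We denote by $S$ the event that $\psi'$ switches.

\paragraph{Step 1: Upper-bounding the probability of a switch.}
The variable $z$, drawn in advance, is independent of the run of $\psi$ and of its streams. By~\eqref{eq:hoeffding}, with $\P_{x,y}$-probability at least $1-2T^{-2}$,
\begin{equation}\label{eq:z}
|z-y|\le2\sqrt V(\log T)^{-3/2}\,.
\end{equation}
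Condition on such a value of $z$, which fixes $n$. On $E_2$, the function $\Lambda$ is $O(\log T)$-Lipschitz on $[\mu^-,\mu^+]$, so that $e^{\Lambda(z)}=(1+o(1))\,e^{\Lambda(y)}$. As $e^{\Lambda(y)}$ has expectation $1$ under $\P_{x,y}$, every problem of $\cF_2$ satisfies
\begin{equation}\label{eq:up}
\P_{x,y}(S)\le(1+o(1))\,p+2T^{-2}=(1+o(1))\,p\,.
\end{equation}

\paragraph{Step 2: When $\psi'$ switches, $\psi$ would abandon arm 2.}
Choose $\delta>0$ such that $(1+2\varepsilon)/d(u)\ge(1+\varepsilon)/d(x)$ for all $u,x\in[\mu^-,\mu^+]$ with $|u-x|\le2\delta$. Assume that $|x-y|\le\delta$, and condition again on a value of $z$ satisfying~\eqref{eq:z}. Let $E_3=\{N_2(T)\le n\}$.

The event $E=E_1\cap E_2\cap E_3$ depends on the stream of arm 2 only through its first $n$ rewards. Changing the law of these rewards gives
\[
\P_{x,y}(S\cap E_3\mid z)=(1+o(1))\,p\,\E_{x,y}\big[e^{\Lambda(y)}\ind_E\big]=(1+o(1))\,p\,\P_{x,\mu_0}(E)\,,
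\]
where $n$ is held fixed in the last two expressions.

Under $\P_{x,\mu_0}$, the conditions on $\hmu_{2,n_1}$ and $\hmu_{2,n}$ hold with probability $1-o(1)$, by~\eqref{eq:hoeffding}. So does $N_2(t_0)\ge n_1$, by Lemma~\ref{lem:LR}(i) with $\alpha=1/3$ and $\beta=1/2$. So does $E_3$, by Lemma~\ref{lem:LR}(ii), since $n\ge(1+\varepsilon)\log(T)/d(x)$. Hence $\P_{x,\mu_0}(E)=1-o(1)$, and
\begin{equation}\label{eq:down}
\P_{x,y}\big(S\cap\{N_2(T)\le n_2\}\big)\ge(1-o(1))\,p\qquad\text{if }|x-y|\le\delta\,.
\end{equation}

\paragraph{Step 3: Comparing the regrets.}
Let $R(x,y)$, $R'(x,y)$ and $R^{\rm etc}(x,y)$ be the regrets of $\psi$, of $\psi'$ and of explore-then-commit, and let $\Delta=|x-y|$. On $E_1$, the strategy $\psi'$ makes at most $2n_2$ additional pulls. On $S$, it also replaces the run of $\psi$ by its first $t_0$ rounds, followed by explore-then-commit. Therefore
\begin{equation}\label{eq:compare}
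R'(x,y)-R(x,y)\le2n_2\Delta T^{-r}+\P_{x,y}(S)\big(\Delta t_0+R^{\rm etc}(x,y)\big)-\E_{x,y}\Big[\ind_S\sum_a\Delta_aN_a(T)\Big].
\end{equation}
By Lemma~\ref{lem:gap} with $K=2$, there is $c_0>0$ such that $\Rs_{2,T}\ge2c_0\sqrt T$. We distinguish three cases.

If $\Delta<c_0/\sqrt T$, then $R'(x,y)\le T\Delta\le\Rs_{2,T}/2$.

If $\Delta>\delta$, then $R(x,y)=O(\log T)$ by~\eqref{eq:UAO}. The right-hand side of~\eqref{eq:compare} is at most $o(1)$, by~\eqref{eq:up} and $R^{\rm etc}\le LT$. So again $R'(x,y)\le\Rs_{2,T}/2$.

If $c_0/\sqrt T\le\Delta\le\delta$, Lemma~\ref{lem:etc} gives $R^{\rm etc}\le(1/2-\kappa)T\Delta$ for a constant $\kappa>0$. We add the inequalities~\eqref{eq:compare} for the problems $(x,y)$ and $(y,x)$. In one of them arm 2 is the better arm, and there the last expectation is at least $(1-o(1))\,p\,\Delta(T-n_2)$ by~\eqref{eq:down}. In the other one it is non-negative. Using~\eqref{eq:up} and $n_2T^{-r}=o(pT)$, we find
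\[
R'(x,y)+R'(y,x)-R(x,y)-R(y,x)\le pT\Delta\big((1-2\kappa)-1+o(1)\big)\le-\kappa c_0\,T^{-1/2-3\varepsilon}\,.
\]

\paragraph{Conclusion of the proof.}
Label the two arms at random and run $\psi'$. The resulting strategy has regret $(R'(x,y)+R'(y,x))/2$, and its worst case is at least $\Rs_{2,T}$. By Step~3,
\[
\Rs_{2,T}\le\max\left\{\frac{\Rs_{2,T}}2,\ \ \sup_{\cF_2}R-\frac{\kappa c_0}2\,T^{-1/2-3\varepsilon}\right\}.
\]
Since $\Rs_{2,T}>0$, the maximum is attained by the second term. As $\varepsilon$ can be taken arbitrarily small, the theorem follows.\qed

\section{Conclusion and Perspectives}\label{sec:conc}

Asymptotic optimality is compatible with a worst-case regret within $O(\log^3(T)/\sqrt T)$ of the exact minimax value. For two arms from an exponential family, the smallest excess compatible with~\eqref{eq:UAO} is $T^{-1/2+o(1)}$.

We have not proved a lower bound for $K\ge3$. The argument of Section~\ref{sec:p3} would require showing that dropping one arm at random is always wasteful, which we can do only for two arms. That argument also uses the uniformity in~\eqref{eq:UAO}, and problems in which one mean lies slightly outside $[\mu^-,\mu^+]$. The price of a weaker, pointwise notion of asymptotic optimality may be smaller.

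On the side of the upper bounds, our algorithm needs the horizon, and we have not optimized the logarithmic factor or the dependence of $C$ on $K$. It would be interesting to know whether a vanishing excess is also compatible with finite-time guarantees for all gaps, in the style of \citet{Lat18}.

\appendix

\section{Some Technical Lemmas}\label{app:lemmas}

\begin{lemma}[The cost of one more arm]\label{lem:gap}
For every $K\ge2$, there is $c>0$ such that $\Rs_{K,T}-\Rs_{K-1,T}\ge c\sqrt T$ for all large $T$.
\end{lemma}

\begin{proof}
We turn $M_K$ into a strategy for $K-1$ arms by offering it, as its $K$th arm, a slightly degraded copy of a real arm. The degradation counts in the regret of $M_K$, but we do not pay for it.

Let $\theta^\pm=\theta(\mu^\pm)$ and $W=\theta^+-\theta^-$, and let $v>0$ be the minimum of $b''$ on $[\theta^-,\theta^+]$. The regret of $M_K$ on $\cF_K$ is at most $\bar R=\Rs_{K,T}+L/T$. By~\eqref{eq:MG}, $\bar R\le C_0\sqrt T$ for a constant $C_0$. We set $h=4C_0/(v\sqrt T)$. Throughout the proof $T$ is large, and constants depend only on $K$, $\mu^\pm$ and the family.

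\smallskip\noindent\emph{Step 1: $M_K$ must pull a nearly optimal arm.}
Suppose that the parameters of the arms $1,\dots,K-1$ lie in $[\theta^-+h,\theta^+-h]$, with maximum $\vartheta$, and that arm $K$ has parameter $\vartheta-h$. We claim that
\begin{equation}\label{eq:waste}
\E[N_K(T)]\ge1/(4Vh^2)\,.
\end{equation}
Let $\E'$ refer to the problem in which arm $K$ has parameter $\vartheta+h$ instead. Both problems belong to $\cF_K$. Each pull of arm $K$ costs at least $vh$ in the first one, and each pull of another arm costs at least $vh$ in the second one. Since $\bar R/(vh)\le T/4$, we get $\E[N_K(T)]\le T/4$ and $\E'[N_K(T)]\ge3T/4$. The laws of the two histories are thus at total variation distance at least $1/2$. Pinsker's inequality and the chain rule give
\[
1/2\le\E[N_K(T)]\,\KL(\nu_{\vartheta-h},\nu_{\vartheta+h})\le2Vh^2\,\E[N_K(T)]\,,
\]
which proves~\eqref{eq:waste}.

\smallskip\noindent\emph{Step 2: Shifting an unknown parameter.}
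Let $|u|\le2h$, and let $\theta$ and $\theta+u$ lie in $[\theta^-,\theta^+]$. A \emph{$u$-shifted reward} of an arm with parameter $\theta$ is produced by rejection sampling. We draw fresh rewards $X$, accept each with probability $\min\{1,e^{uX-2h\log T}\}$, and output the first one accepted. This does not require knowing $\theta$.

By~\eqref{eq:hoeffding}, the set $\{|x|>\log T\}$ has mass at most $T^{-3}$ under both $\nu_\theta$ and $\nu_{\theta+u}$. The acceptance probability is therefore at least $(1-T^{-3})e^{-4h\log T}$, and one output takes $1+O(h\log T)$ pulls on average. The density of the output with respect to $\nu_{\theta+u}$ is proportional to $\min\{1,e^{2h\log T-ux}\}$. This function is at most $1$, with equality for $|x|\le\log T$, so the normalized density is at least $1$ on that set. Hence the law of the output is within $T^{-3}$ of $\nu_{\theta+u}$ in total variation.

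\smallskip\noindent\emph{Step 3: Moving away from the boundary.}
Consider a problem of $\cF_{K-1}$ with parameters $\theta_a$ and maximum $\theta^\star$. As a pilot, pull each arm $\lceil\log^2T\rceil$ times. Let $\hth_a$ be the parameter of the average of arm $a$, projected on $[\mu^-,\mu^+]$, and let $\hth=\max_a\hth_a$. Keep the arms with $\hth_a\ge\hth-W/8$. Set $s=h$ if $\hth\le(\theta^-+\theta^+)/2$, and $s=-h$ otherwise.

By~\eqref{eq:hoeffding}, with probability at least $1-1/T$ we have $|\hth_a-\theta_a|\le W/16$ for all $a$. On this event, an optimal arm is kept and all kept arms have parameters within $3W/16$ of $\hth$. Every kept arm then satisfies $\theta_a+s\in[\theta^-+h,\theta^+-h]$. The pilot and its failure event cost $O(\log^2T)$ in total, and we condition from now on on a successful pilot.

\smallskip\noindent\emph{Step 4: The simulation.}
Let $a(1),\dots,a(K-1)$ list all the kept arms, with repetitions if needed, and let $a(K)$ be a kept arm chosen uniformly at random. Run $M_K$ for $T$ rounds. When it asks for arm $i<K$, answer with an $s$-shifted reward of arm $a(i)$. When it asks for arm $K$, answer with an $(s-h)$-shifted reward of arm $a(K)$.

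Given $a(K)$, let $\widetilde\E$ and $\widetilde\Delta_i$ refer to the problem of $\cF_K$ that has exactly these shifted parameters. Since $\log b''$ is Lipschitz on $[\theta^-,\theta^+]$, every kept arm $a$ satisfies
\[
b'(\theta^\star+s)-b'(\theta_a+s)=\int_{\theta_a}^{\theta^\star}b''(t+s)\,\mathrm dt\ge(1-O(h))\,\Delta_a\,.
\]
Thus $\widetilde\Delta_i\ge(1-O(h))\Delta_{a(i)}+vh\,\ind_{\{i=K\}}$, and the guarantee of $M_K$ yields
\[
(1-O(h))\sum_{i=1}^K\Delta_{a(i)}\,\widetilde\E[N_i(T)]\le\bar R-vh\,\widetilde\E[N_K(T)]\,.
\]
By Step~2, the expected number of requests for arm $i$ in the simulation is within $1/T$ of $\widetilde\E[N_i(T)]$. Given the past, each request takes $1+O(h\log T)$ real pulls on average. As $h\bar R=O(1)$, the real regret of the simulation is at most $\bar R-vh\,\widetilde\E[N_K(T)]+O(\log T)$.

With probability at least $1/K$ the arm $a(K)$ is optimal, and then~\eqref{eq:waste} applies. Altogether,
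\[
\Rs_{K-1,T}\le\bar R-\frac{v}{4KVh}+O(\log^2T)=\Rs_{K,T}-\frac{v^2}{16KVC_0}\sqrt T+O(\log^2T)\,.\qedhere
\]
\end{proof}

The next lemma is a uniform version of the argument of \citet{LR85}. It uses the notation of Section~\ref{sec:p3}.

\begin{lemma}\label{lem:LR}
Let $K=2$ and assume~\eqref{eq:UAO}. Then, uniformly in $x\in[\mu^-,\mu^+]$:
\begin{itemize}
\item[(i)] $\P_{x,\mu_0}\big(N_2(\lfloor T^\beta\rfloor)\le\alpha\log(T)/d(x)\big)\to0$ for all $0<\alpha<\beta\le1$;
\item[(ii)] $\P_{x,\mu_0}\big(N_2(T)\ge\alpha\log(T)/d(x)\big)\to0$ for all $\alpha>1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), pick $\alpha<\alpha'<\alpha''<\beta$. Choose $\zeta>0$ such that $\mu^++\zeta\in I$ and $\alpha\,d(x+\zeta)\le\alpha'd(x)$ for all $x\in[\mu^-,\mu^+]$. Let $t=\lfloor T^\beta\rfloor$ and $m=\lfloor\alpha\log(T)/d(x)\rfloor$.

The event $\{N_2(t)\le m\}$ depends on the stream of arm 2 only through its first $m$ rewards. Under $\P_{x,\mu_0}$, their log-likelihood ratio for $\mu_0$ against $x+\zeta$ has mean at most $\alpha'\log T$ and variance $O(\log T)$. It therefore exceeds $\alpha''\log T$ with probability $o(1)$. A change of measure, Markov's inequality and~\eqref{eq:UAO} give
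\[
\P_{x,\mu_0}\big(N_2(t)\le m\big)\le o(1)+T^{\alpha''}\,\P_{x,x+\zeta}\big(N_1(T)\ge t-m\big)\le o(1)+\frac{T^{\alpha''}O(\log T)}{t-m}=o(1)\,.
\]

For (ii), let $Z=d(x)N_2(T)/\log T$. By (i) with $\beta=1$, we have $\E_{x,\mu_0}[(1-Z)_+]=o(1)$. By~\eqref{eq:UAO}, $\E_{x,\mu_0}[Z]\le1+o(1)$. Hence $\E_{x,\mu_0}[(Z-1)_+]=o(1)$, and Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:etc}
Let $K=2$. Consider the explore-then-commit strategy that pulls each arm $m=\lfloor T/4\rfloor$ times and then keeps an arm with the larger average. For every $c_0>0$ there is $\kappa>0$ such that, for large $T$, its regret is at most $(1/2-\kappa)T\Delta$ on all problems of $\cF_2$ with gap $\Delta\ge c_0/\sqrt T$.
\end{lemma}

\begin{proof}
The difference between a reward of the better arm and one of the worse arm has mean $\Delta$ and variance at most $2V$. Uniformly on $\cF_2$, this variance is bounded away from zero and the third absolute moment is bounded. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, the worse arm is kept with probability at most $\Phi\big(-\Delta\sqrt{m/(2V)}\big)+O(m^{-1/2})$. This is at most $1/2-2\kappa$ for some $\kappa>0$ and all large $T$. The regret is then at most $\Delta\big(m+(T-2m)(1/2-2\kappa)\big)\le(1/2-\kappa)T\Delta$.
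\end{proof}

\section{Proof of Theorem~\ref{th:bounded}}\label{app:bounded}

We use three facts proved in \citet{GHMS22}, the second of which is due to \citet{HT10}. Let $P$ be a distribution on $[0,1]$ with mean $\mu$, let $\widehat P_n$ be the empirical distribution of $n$ draws from $P$, and let $\kl$ be the Bernoulli divergence. Then
\begin{align}
\P\big(\Kinf(\widehat P_n,\mu)\ge u\big)&\le e(2n+1)e^{-nu}&&\text{if }0<\mu<1,\ u>0\,,\label{eq:K1}\\
\Kinf(P,x)&=\max_{0\le q\le1}\E_P\log\Big(1-q\,\frac{X-x}{1-x}\Big)&&\text{if }0<x<1\,,\label{eq:K2}\\
\Kinf(P,x)&\ge\kl(\mu,x)\ge2(x-\mu)^2&&\text{if }\mu<x<1\,.\label{eq:K3}
\end{align}
We also use the bounds $\sqrt{KT}/20\le\Rs_{K,T}\le23\sqrt{KT}+K$ \citep{ACFS02,GHMS22}.

\paragraph{Step 1: The bound~\eqref{eq:main}.}
Hoeffding's inequality gives~\eqref{eq:hoeffding} with $V=1/4$. By~\eqref{eq:K1}, $\P(U_{\astar,n}<\mustar)\le e^{-\gamma}$ for $n\le n_0$. This probability is zero if $\mustar\in\{0,1\}$. The proof of~\eqref{eq:main} uses no other property of the distributions, so it applies unchanged.

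\paragraph{Step 2: Lemma~\ref{lem:gap} for bounded rewards.}
Given $K-1$ arms, replace each reward $X$ by a Bernoulli draw with mean $X$. The arms become Bernoulli and keep their means. Fix a large integer $j$ and let $\xi=1/(14j)$. A pilot of $\lceil\log^2T\rceil$ pulls per arm estimates all means within $\xi$, with probability at least $1-1/T$ for large $T$. Let $\hmu$ be the largest estimate, and keep the arms whose estimate is at least $\hmu-2\xi$. If the pilot succeeds, an optimal arm is kept and all kept means are within $3\xi$ of $\hmu$.

If $\hmu\in[4\xi,1-4\xi]$, the kept means lie in $[\xi,1-\xi]$. Steps 1, 2 and 4 in the proof of Lemma~\ref{lem:gap} then apply with $s=0$, for the Bernoulli family restricted to $[\xi/2,1-\xi/2]$ and the present strategy $M_K$. They give a regret of at most $\Rs_{K,T}-c\sqrt T$ for some $c>0$.

Otherwise, all kept means are within $7\xi$ of the same endpoint of $[0,1]$. Treat $j$ pulls of an arm as a single pull, whose reward is their maximum if the endpoint is $0$ and their minimum if it is $1$. The new mean is $1-(1-\mu)^j$ or $\mu^j$. On the relevant interval, its derivative in $\mu$ is at least $j(1-7\xi)^{j-1}\ge j/2$. A block therefore costs at most twice the gap of its arm in the new problem. Running a nearly minimax strategy on $\lceil T/j\rceil$ blocks costs at most $46\sqrt{K\lceil T/j\rceil}+O(1)$. For $j$ and $T$ large, this is at most $\sqrt{KT}/40\le\Rs_{K,T}-\sqrt{KT}/40$.

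The pilot and its failure cost $O(\log^2T)$. Hence $G_T$ is again at least of order $\sqrt T$, and Theorem~\ref{th:minimax} follows.

\paragraph{Step 3: Asymptotic optimality.}
Fix $0<\kappa<\Kinf(P_a,\mustar)$. We claim that there exist $x\in(\mu_a,\mustar)$ and $q\in[0,1)$ such that the bounded function $f(X)=\log\big(1-q(X-x)/(1-x)\big)$ satisfies $\E_{P_a}f>\kappa$. Indeed, by concavity in $q$, the maximum in~\eqref{eq:K2} equals the supremum over $q<1$. If $\mustar<1$, the claim follows by continuity in $x$ at $\mustar$ for a fixed $q<1$. If $\mustar=1$, it follows from~\eqref{eq:K3}, since $\kl(\mu_a,x)\to\infty$ as $x\to1$.

Let $T$ be large, so that $\mustar-2\eta>x$. By~\eqref{eq:K3}, we have $U_{a,n_0}\le\hmu_{a,n_0}+o(1)$. As in Section~\ref{sec:p2}, on $\cE_1$ arm $a$ does not survive the screening, and it is pulled only while $U_{a,n}>x$. For $n\ge1$, this implies $\Kinf(\widehat P_{a,n},x)\le\gamma'/n$. By~\eqref{eq:K2}, the average of $f$ over the first $n$ rewards is then at most $\gamma'/n$. For $n\ge\gamma'/\kappa$, Hoeffding's inequality bounds the probability of this event by $e^{-c'n}$, where $c'>0$ does not depend on $T$. Thus $\E[N_a(T)]\le\gamma'/\kappa+O(1)$. Since $\gamma'=\log T+O(\log\log T)$, letting $\kappa$ increase to $\Kinf(P_a,\mustar)$ completes the proof.\qed

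\end{document}
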